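# The Easiest Target for Neuron Pruning: A Transition at Dimension Seven

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferré, Giroire, Mallmann-Trenn and Natale showed that pruning the hidden units of a random bias-free two-layer ReLU network requires width $\Omega(1/\varepsilon)$ to $\varepsilon$-approximate one ReLU neuron, a target they chose for its simplicity. We ask which target is in fact the easiest for neuron pruning, and what it costs. For Gaussian weights and every fixed input dimension $d\ge2$, we determine the answer up to logarithmic factors. Every nonzero function requires width $\varepsilon^{-\kappa(d)}$, where
$$\kappa(d)=\min\Big\{\frac{d+1}{3},\ \frac{4(d-1)}{d+2}\Big\},$$
and this width suffices for linear functions. The formula changes at $d=7$. Below this dimension, the optimal rate is attained by rare, nearly antipodal pairs of neurons. Above it, the optimal rate is attained by many neurons with small output weights. A single ReLU neuron has exponent $d-1$, so it is strictly harder whenever $d\ge3$. With Rademacher output weights, the exponent of the easiest target becomes $d/2$.

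## 1 Introduction

A sufficiently large random neural network can be made to compute a prescribed function by deleting parts of it. This is the content of the *Strong Lottery Ticket Hypothesis* (SLTH), which grew out of the experiments of Frankle and Carbin (2019) and Ramanujan et al. (2020) and was first proved by Malach et al. (2020). When individual weights may be deleted, accuracy is cheap: a hidden layer of $O(d\log(d/\varepsilon))$ random units can be pruned to $\varepsilon$-approximate any linear function of $d$ variables with bounded coefficients (Pensia et al., 2020). Deep targets are then handled one linear map at a time.

*Neuron pruning*, which may only delete whole hidden units, is more expensive. Ferré et al. (2026) studied it in bias-free two-layer ReLU networks and proved width lower bounds of order $1/\varepsilon$. Their target is a single ReLU neuron, chosen on the grounds that hardly any task could be simpler. They identify two obstacles. The pruned network must place a breakpoint close to that of the target, and it must cancel all its other breakpoints.

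The first obstacle depends on the target and disappears if the target has no breakpoint. The second is present for every target, since each retained neuron brings a breakpoint at a random place. Its cost is not obvious. There are exponentially many subnetworks, and the subset sums that make weight pruning efficient can also be used to cancel breakpoints. This leads to the questions of this paper: *is any nonzero function cheap for neuron pruning? Which is the cheapest, and what width does it need?*

**Our Contribution.** We answer these questions in every fixed dimension. No nonzero function is cheap, and linear functions are the cheapest. With Gaussian weights, the necessary and sufficient width is $\varepsilon^{-\kappa(d)}$ up to logarithmic factors (Theorem 1), where
$$\kappa(d)=\begin{cases}(d+1)/3,& 2\le d\le 7,\\ 4(d-1)/(d+2),& d\ge 7.\end{cases}\tag{1}$$
We also treat the other initialization considered by Ferré et al., in which the output weights are bounded away from zero (Theorem 2). For comparison, we compute the exponent of their target (Proposition 3). The table gives the exponent of $1/\varepsilon$ in the required width.

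| Target and output weights | $d=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $d\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| Easiest (linear), Gaussian | 1 | 4/3 | 5/3 | 2 | 7/3 | 8/3 | 14/5 | tends to 4 |
| Easiest (linear), Rademacher | 1 | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 | $d/2$ |
| One ReLU neuron, Gaussian | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $d-1$ |

For $d\ge3$, our lower bounds have a larger exponent than $1/\varepsilon$ and hold for every nonzero target. They also give the size of the gap between the two kinds of pruning on the same network and the same target: a linear function costs logarithmic width by weight pruning and width $\varepsilon^{-\kappa(d)+o(1)}$ by neuron pruning. Our constants depend on $d$, so the results do not address the regime of fixed $\varepsilon$ and growing $d$.

The main technical step is a sharp bound on how well the breakpoints of any subnetwork can cancel. We split a subnetwork into clusters of neurons with nearby breakpoints. We then count the clusters that nearly cancel by summing over their minimum spanning trees.

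## 2 Related Work

Malach et al. (2020) proved the SLTH with polynomial overparameterization. Orseau et al. (2020) and Pensia et al. (2020) made the dependence on the accuracy logarithmic, the latter through the random subset sum theorem of Lueker (1998). Multidimensional versions of that theorem appear in Becchetti et al. (2022) and in da Cunha et al. (2023), who apply them to structured pruning of convolutional networks. Our Lemma 4 is a simple variant of these results and uses the same second moment method.

For neuron pruning, Malach et al. showed an equivalence with random feature models up to polynomial factors, provided the output may be rescaled. Lower bounds for random features (Yehudai and Shamir, 2019; Kamath et al., 2020; Hsu et al., 2021) transfer to neuron pruning, but they concern particular hard targets. The closest work to ours is Ferré et al. (2026). For a single bias-free neuron, they prove the width lower bound $\min\{c_0d/\varepsilon,2^{c_1d}\}$ with unit output weights and $\Omega(\sqrt d\log d/\varepsilon)$ with Gaussian output weights. We take from them the idea of treating uncancelled breakpoints as the obstruction. Our broken clusters are a multiscale counterpart of their broken bins.

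A limit on the rate of approximation that applies to every nonzero target is known as a *saturation* theorem. Mao and Xu (2025) prove one for networks with fixed hidden weights and free output weights. For smooth targets, their lower bound on the root-mean-square error is of order $N^{-1/2}h^{3/2}$, where $N$ is the width and $h$ is the smallest angle between two breakpoint hyperplanes. For evenly spread hyperplanes this gives the width exponent $2(d-1)/(d+2)$, which is also the exponent for approximating zonoids by zonotopes (Bourgain et al., 1989; Matoušek, 1996; see Bach, 2017, and Siegel, 2023, for the link with networks). For $d\ge7$, our exponent is exactly twice as large. For random hyperplanes, $h$ is of order $N^{-2/(d-1)}$, and their bound gives the exponent $2(d-1)/(d+5)$, which is below $\kappa(d)$ for every $d$.

We use three further ideas from the literature. Lemma 1 rests on the plane-wave representation of a function as a ReLU network, as in Ongie et al. (2020). Bounding an integral over connected configurations by a sum over spanning trees is standard in statistical mechanics (Penrose, 1967; Procacci and Yuhjtman, 2017). Matching first moments on small cells, so that only the cells crossed by a hyperplane contribute to the error, goes back to Bourgain and Lindenstrauss (1988).

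## 3 Preliminaries and Setup

Let $\sigma(t)=\max\{t,0\}$ and $[N]=\{1,\dots,N\}$. The random network and its *neuron-pruned subnetworks* are
$$g(x)=\sum_{i=1}^N\alpha_i\,\sigma(\langle w_i,x\rangle),\qquad g_S(x)=\sum_{i\in S}\alpha_i\,\sigma(\langle w_i,x\rangle),\quad S\subseteq[N].$$
The hidden weights $w_i\sim\mathcal N(0,I_d)$ are independent, and they are independent of the output weights $\alpha_i$. We call the network *Gaussian* if the $\alpha_i$ are independent $\mathcal N(0,1)$ variables. No training or rescaling is allowed.

**Definition 1 (Pruning error).** Write $\|h\|=\sup_{\|x\|_2\le1}|h(x)|$. The *pruning error* of a function $f$ on the unit ball is
$$\operatorname{err}_N(f)=\min_{S\subseteq[N]}\|g_S-f\|.$$

By homogeneity, a ball of any other fixed radius gives the same results.

Throughout, $d\ge2$ and $R\ge1$ are fixed, $N$ is sufficiently large, and
$$n=d-1,\qquad L=\log N,\qquad\kappa=\kappa(d).$$
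The letters $C,c$ denote positive constants that depend only on $d$, $R$ and, in Theorem 2, $a_-$. They may change from line to line, and $\asymp$ denotes equality up to such constants. An event has *overwhelming probability* if it fails with probability $O(N^{-D})$ for every fixed $D$.

Let $\mathbb P$ be the $n$-dimensional space of lines through the origin of $\mathbb R^d$, with the angle metric $\operatorname{dist}$ and the uniform probability measure. A ball of radius $r$ has measure at most $Cr^n$. Summing over dyadic shells, we get, for $0<p\le n$ and $\rho\ge N^{-3}$,
$$\int_{N^{-3}\le\operatorname{dist}(u,u')\le\rho}\operatorname{dist}(u,u')^{-p}\,du'\le CL\rho^{\,n-p}.\tag{2}$$

The *direction* $u_i\in\mathbb P$ of neuron $i$ is the line spanned by $w_i$. It determines the hyperplane on which the neuron has its breakpoints. The *amplitude* of the neuron is $a_i=\alpha_i\|w_i\|_2$. For a set $S$ of neurons and a function $\phi$ on $\mathbb P$, put
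$$\mu_S(\phi)=\sum_{i\in S}a_i\,\phi(u_i),\qquad M(S)=\sum_{i\in S}|a_i|.$$
We call $M(S)$ the *mass* of $S$. Clearly $\|g_S\|\le M(S)$.

In a Gaussian network, all directions and amplitudes are independent and the directions are uniform. The amplitudes have a bounded density, because $\mathbb E\|w_i\|_2^{-1}<\infty$ for $d\ge2$.

## 4 Main Results

Our first theorem shows that $N^{-1/\kappa}$ is the best error that neuron pruning of a Gaussian network achieves for any nonzero target. The target in part (i) needs no regularity and may depend on $N$. It only has to be fixed before the network is drawn.

**Theorem 1.** *Let $d\ge2$, let $\kappa$ be given by (1), and let $g$ be a Gaussian network of width $N$.*

*(i) For every function $f$ on the unit ball with $\|f\|\ge2/\log N$,*
$$\Pr\Big(\operatorname{err}_N(f)\le c\,N^{-1/\kappa}(\log N)^{-4}\Big)\le\frac{C}{\sqrt{\log N}}.$$

*(ii) With probability $1-o(1)$, every $v\in\mathbb R^d$ with $\|v\|_2\le R$ satisfies*
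$$\operatorname{err}_N(\langle v,\cdot\rangle)\le N^{-1/\kappa}(\log N)^{C}.$$

*Proof Idea.* We ignore logarithms in this overview. The full proof is in Section 5.

Divide the directions into cells of diameter $\rho$. A cell holds about $Nb\rho^n$ neurons of amplitude at most $b$. Once this number is large, subset sums of these neurons can adjust the zeroth and first moments of the cell almost exactly. The error that remains is of order $b\rho$, and it occurs only for inputs $x$ such that $x^\perp$ crosses the cell.

This can be used in two ways. The first is to build the target from small neurons in all $\rho^{-n}$ cells. That requires $b=\rho^n$, so $N\rho^{2n}=1$. The errors of the $\rho^{1-n}$ crossed cells have random signs and add up to $\rho^{(n+3)/2}=N^{-(n+3)/(4n)}$.

The second is to build the target from $1/\rho$ nearly antipodal pairs of amplitude $\rho$, using $\sigma(t)-\sigma(-t)=t$. When $N\rho^{n+2}=1$, there are enough pairs that match to within $\rho^2$, and neurons of amplitude $b=\rho^2$ can repair the mismatch. A hyperplane crosses only a few of the occupied cells, so the error is $\rho^3=N^{-3/(n+2)}$. The better of the two rates is $N^{-1/\kappa}$.

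For the lower bound, we subtract the approximations found in two independent networks. This removes the target and leaves a subnetwork of substantial mass that is almost zero (Section 5.1). Testing against bump functions shows that most of its mass lies in clusters that cancel at every scale (Sections 5.2 and 5.3). A first moment bound shows that such clusters are too rare to carry this mass (Sections 5.4 and 5.5). $\square$

Both constructions rely on small output weights. Without them, the exponent grows linearly with the dimension.

**Theorem 2.** *Let $d\ge2$, and suppose that $|\alpha_i|\ge a_->0$ for all $i$. The $\alpha_i$ may be deterministic or random.*

*(i) For every function $f$ on the unit ball with $\|f\|\ge2/\log N$,*
$$\Pr\Big(\operatorname{err}_N(f)\le c\,N^{-2/d}(\log N)^{-1}\Big)\le\frac{C}{\sqrt{\log N}}.$$

*(ii) If the $\alpha_i$ are independent uniform signs, then with probability $1-o(1)$ every $v$ with $\|v\|_2\le R$ satisfies $\operatorname{err}_N(\langle v,\cdot\rangle)\le N^{-2/d}(\log N)^C$.*

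The proof is in Appendix B. The same tools give the exponent of a single neuron, which we record for comparison and prove in Appendix C.

**Proposition 3.** *Let $f=\sigma(\langle w^\star,\cdot\rangle)$ with $1\le\|w^\star\|_2\le R$. For arbitrary output weights, $\Pr(\operatorname{err}_N(f)\le\varepsilon)\le CN\varepsilon^{d-1}$. For a Gaussian network, $\operatorname{err}_N(f)\le N^{-1/(d-1)}(\log N)^C$ with overwhelming probability.*

## 5 Proof of Theorem 1

Sections 5.1–5.5 prove part (i), and Sections 5.6–5.8 prove part (ii). The proofs of Lemmas 1 and 4 are deferred to Appendix A.

### 5.1 Removing the target

We deduce part (i) from a statement that involves no target.

**Proposition 4 (Limit of cancellation).** *In a Gaussian network, with probability at least $1-C/L$, every $S\subseteq[N]$ with $\|g_S\|\le N^{-1/\kappa}L^{-4}$ has $M(S)\le1/L$.*

To see that this suffices, let $\varepsilon=\frac12(2N)^{-1/\kappa}(\log 2N)^{-4}$ and $p=\Pr(\operatorname{err}_N(f)\le\varepsilon)$. Let $g'$ be an independent copy of $g$. Then $g-g'$ is a Gaussian network of width $2N$. With probability $p^2$, there are subnetworks $g_S$ and $g'_{S'}$ that are both within $\varepsilon$ of $f$. In that case $g_S-g'_{S'}$ is a subnetwork of $g-g'$ with norm at most $2\varepsilon$ and mass at least $\|f\|-\varepsilon>1/\log 2N$. Proposition 4 at width $2N$ gives $p^2\le C/L$, which is part (i).

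### 5.2 Testing a network against bumps

Fix a small constant $\bar r>0$ and a large constant $B$, both depending only on $d$. For $r\le\bar r$, an *$r$-bump at $u\in\mathbb P$* is a smooth function $\phi$ on $\mathbb P$ that vanishes at distance $r$ or more from $u$ and satisfies $|\nabla^j\phi|\le Br^{-j}$ for $0\le j\le n+3$. We choose $B$ so that the following two kinds of functions are $r$-bumps.

- The *standard bump* is $\phi_{u,r}=\chi(\operatorname{dist}(\cdot,u)/r)$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.
- Given $u'$ with $0<\operatorname{dist}(u,u')=s\le r$, the *tilted bump* is $\phi_{u,r}\cdot(s-t)/r$, where $t$ is the normal coordinate at $u$ in the direction of $u'$. It equals $s/r$ at $u$ and vanishes at $u'$.

The next lemma is deterministic.

**Lemma 1 (A small network cancels locally).** *Let $g_S$ be a bias-free two-layer network with arbitrary weights.*

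*(a) Every $r$-bump $\phi$ satisfies $r\,|\mu_S(\phi)|\le C_1\|g_S\|$, where $C_1$ depends only on $d$.*

*(b) Let $\phi_j$ be $r_j$-bumps with $r\le r_j\le2r$, whose centers are pairwise at distance at least $r$. Then $\sum_j r_j^3\,\mu_S(\phi_j)^2\le C\|g_S\|^2$.*

### 5.3 Broken clusters and necessary conditions for cancellation

Let $\mathcal G$ be the event that all directions are pairwise at distance at least $N^{-3}$ and all amplitudes satisfy $|a_i|\le L^2$. A union bound gives $\Pr(\mathcal G)\ge1-C/N$.

Fix an exponent $\gamma\in\{1,3/2\}$, a range $\rho\in[N^{-3},\bar r]$ and a tolerance $\eta>0$. Join two neurons if their directions are at distance less than $\rho$. A *cluster* is a nonempty set $A\subseteq[N]$ that induces a connected subgraph and whose directions are pairwise at distance at least $N^{-3}$. A cluster need not be maximal.

For an ordering $i_1,\dots,i_k$ of a cluster $A$, define
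$$s_j=\min\Big\{\rho,\ \min_{l<j}\operatorname{dist}(u_{i_j},u_{i_l})\Big\},\qquad z_j=\mu_A\big(\phi_{u_{i_j},s_j}\big).$$
In particular $s_1=\rho$. The $j$-th bump vanishes at all earlier directions, so
$$z_j=a_{i_j}+\sum_{l>j}\phi_{u_{i_j},s_j}(u_{i_l})\,a_{i_l}.\tag{3}$$
For $i\in A$, let $r_i\le r_i'$ be the distances from $u_i$ to the nearest and second nearest other directions of $A$. Both are capped at $\rho$, and they equal $\rho$ if the neighbor in question does not exist.

**Definition 2 (Broken cluster).** A cluster $A$ is *unbroken* if
$$\sum_j s_j^{2\gamma}z_j^2\le|A|\,\eta^2\quad\text{for every ordering of }A,\tag{4}$$
and
$$|a_i|\,r_i\,(r_i')^{\gamma-1}\le|A|^{1/2}\eta\quad\text{for every }i\in A.\tag{5}$$
Otherwise it is *broken*.

**Lemma 2 (Few neurons lie in broken components).** *Assume $\mathcal G$, let $\|g_S\|\le\varepsilon$, and split $S$ into its connected components.*

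*(a) If $\gamma=1$ and $\eta=C_1\varepsilon$, then every component is unbroken.*

*(b) If $\gamma=3/2$, then the broken components contain at most $CL\varepsilon^2/\eta^2$ neurons in total.*

*Proof.* Let $A$ be a component. A bump $\phi$ of radius at most $\rho$ centered at a direction of $A$ vanishes at the directions of $S\setminus A$. Hence $\mu_A(\phi)=\mu_S(\phi)$.

For $i\in A$, let $\phi_i$ be the tilted $r_i'$-bump at $u_i$ that vanishes at the nearest other direction. If $r_i=\rho$, take the standard $\rho$-bump instead. In both cases $\mu_S(\phi_i)=a_ir_i/r_i'$, so the left side of (5) equals $(r_i')^\gamma|\mu_S(\phi_i)|$. Part (a) now follows by applying Lemma 1(a) to each bump in (4) and (5).

For (b), choose in each broken component $A$ either the bumps of one ordering that violates (4), or one bump $\phi_i$ that violates (5). The sum of $(\text{radius})^3\,\mu_S(\phi)^2$ over the bumps chosen in $A$ exceeds $|A|\eta^2$.

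Any two chosen bumps, from the same component or not, have centers at distance at least the smaller of their radii. All radii lie in $[N^{-3},\rho]$. Split the chosen bumps into $O(L)$ dyadic classes by radius and apply Lemma 1(b) to each class. This gives $\sum_{A\text{ broken}}|A|\eta^2\le CL\varepsilon^2$. $\square$

### 5.4 Counting unbroken clusters

For $a>0$, let $X_a$ be the number of neurons $i\in[N]$ with $a<|a_i|\le2a$ that belong to some unbroken cluster. This variable does not depend on a choice of subnetwork, so it controls all subnetworks at once.

**Lemma 3 (Large neurons rarely cancel).** *Assume that $\gamma=1$, or that $\gamma=3/2$ and $n\ge3$. Put $b=\eta\rho^{-\gamma}$, and suppose that $Nb\rho^n\le L^{-2}$. Then, for every $a>0$,*
$$\mathbb E X_a\le CNa\,(b/a)^n.$$

*Proof.* The amplitudes have a bounded density, so $\mathbb EX_a\le CNa$. This settles the case $a\le b$.

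Let $a>b$. By (4), an unbroken singleton has amplitude at most $b$ in absolute value. Therefore
$$\mathbb EX_a\le\sum_{k\ge1}\frac{N^{k+1}}{k!}\,p_k,\tag{6}$$
where $p_k$ is the probability that $[k+1]$ is an unbroken cluster and $a<|a_{k+1}|\le2a$.

We order this cluster as follows. Start with neuron $1$. Repeatedly append the neuron of $[k]$ whose direction is closest to those already chosen, and join it by an edge to the closest of them. Put neuron $k+1$ last. This is Prim's algorithm, so the edges form the minimum spanning tree $T$ of $u_1,\dots,u_k$, which is almost surely unique.

Write $|e|$ for the length of an edge. Removing one point from a cluster leaves a set that is connected at range $2\rho$. Hence $N^{-3}\le|e|\le2\rho$ for all $e\in T$, and
$$\prod_{j=1}^k s_j^{-\gamma}\le C^k\rho^{-\gamma}\prod_{e\in T}|e|^{-\gamma}.$$
We bound $p_k$ by integrating in three steps.

*Step 1: the amplitudes.* Fix all directions and $a_{k+1}$. By (3), the vector $(z_1,\dots,z_k)$ is a volume-preserving affine function of $(a_1,\dots,a_k)$. Condition (4) confines it to an ellipsoid with semi-axes $\sqrt{k+1}\,\eta s_j^{-\gamma}$. A ball of radius $\sqrt{k+1}$ in $\mathbb R^k$ has volume at most $C^k$. So, given the directions, the probability that (4) holds and $a<|a_{k+1}|\le2a$ is at most
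$$a\,(C\eta)^k\rho^{-\gamma}\prod_{e\in T}|e|^{-\gamma}.\tag{7}$$
This bound does not involve $u_{k+1}$.

*Step 2: the last direction.* For $l\in[k]$, let $t_l$ be the distance from $u_l$ to the nearest other point among $u_1,\dots,u_k$, capped at $\rho$ (so $t_1=\rho$ if $k=1$). If $u_l$ is the nearest neighbor of $u_{k+1}$, then $t_l\le r_{k+1}+r'_{k+1}\le2r'_{k+1}$. Condition (5) then gives
$$\operatorname{dist}(u_{k+1},u_l)\le\sqrt{k+1}\,(\eta/a)\,(t_l/2)^{1-\gamma}.$$
Put $q=n(\gamma-1)$. The minimum spanning tree contains the edge from each vertex to its nearest neighbor. Thus $u_{k+1}$ is confined to a set of measure at most
$$C^k(\eta/a)^n\sum_{l=1}^k t_l^{-q}\le C^k(\eta/a)^n\Big(k\rho^{-q}+2\sum_{e\in T}|e|^{-q}\Big).\tag{8}$$

*Step 3: the other directions.* Multiply (7) and (8), and sum over the $k^{k-2}\le e^kk!$ possible trees $T$. For each tree, keep only the constraints $N^{-3}\le|e|\le2\rho$ and integrate out one leaf at a time.

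Every edge carries the exponent $\gamma$, except that one edge may carry $\gamma+q$. Our assumption on $\gamma$ and $n$ gives $\gamma+q\le n$, so (2) applies to all edges. We obtain
$$p_k\le k!\,C^k\,a\,\eta^k(\eta/a)^n\rho^{-\gamma-q}\big(L\rho^{n-\gamma}\big)^{k-1}=k!\,C^kL^{k-1}\,a\,(b/a)^n\,(b\rho^n)^k.$$
Substituting into (6) gives
$$\mathbb EX_a\le Na(b/a)^n\sum_{k\ge1}(CLNb\rho^n)^k.$$
The series is bounded because $CLNb\rho^n\le C/L\le1/2$. $\square$

### 5.5 Summing over amplitudes

We now prove Proposition 4. Put $\varepsilon_0=N^{-1/\kappa}$ and $\varepsilon=\varepsilon_0L^{-4}$. By (1),
$$\varepsilon_0=N^{-3/(n+2)}\quad(n\le6),\qquad\varepsilon_0=N^{-(n+3)/(4n)}\quad(n\ge6).$$

Let $Z$ be the total mass of all neurons with $|a_i|\le2N^{-1/2}/L$. Then $\mathbb EZ\le CL^{-2}$. On $\mathcal G$, every other neuron lies in a class $a<|a_i|\le2a$, where $a$ is a power of two in $[N^{-1/2}/L,\,L^2]$. There are $O(L)$ classes.

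For each class we will choose parameters $(\gamma,\rho,\eta)$, and define $X_a$ with these parameters, so that the following hold.

- **(A)** On $\mathcal G$, the broken components of any $S$ with $\|g_S\|\le\varepsilon$ contain at most $CL^{-3}/a$ neurons.
- **(B)** The sum over all classes satisfies $\sum_a a\,\mathbb EX_a\le CL^{-2}$.

By (A), on $\mathcal G$ every such $S$ satisfies $M(S)\le Z+\sum_a2aX_a+CL^{-2}$. By (B) and Markov's inequality, the right side is at most $1/L$ with probability at least $1-C/L$. This proves the proposition, and it remains to choose the parameters. Let $\rho_0=N^{-1/(n+2)}$.

**Case 1: $n=1$.** Take $\gamma=1$, $\rho=\bar r$ and $\eta=C_1\varepsilon$. Then (A) holds by Lemma 2(a). Since $\varepsilon_0=1/N$, we have $Nb\rho=C_1L^{-4}$. Lemma 3 gives $a\,\mathbb EX_a\le CaL^{-4}$, and the sum over dyadic $a\le L^2$ is at most $CL^{-2}$.

**Case 2: $n=2$, or $3\le n\le5$ and $a\ge\rho_0$.** Take $\gamma=1$, $\rho=\rho_0$ and $\eta=C_1\varepsilon$. Again (A) holds by Lemma 2(a). Since $\varepsilon_0=\rho_0^3$, we have $b=C_1\rho_0^2L^{-4}$ and $Nb\rho^n=C_1L^{-4}$. Lemma 3 gives
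$$a\,\mathbb EX_a\le CNb^na^{2-n}\le CL^{-4n}(\rho_0/a)^{n-2}\le CL^{-3}.$$

**Case 3: $3\le n\le5$ and $a<\rho_0$, or $n\ge6$.** Take
$$\gamma=\tfrac32,\qquad\eta=\sqrt a\,\varepsilon_0L^{-2},\qquad\rho=(N^2a\varepsilon_0^2)^{-1/(2n-3)}.$$
Here $\varepsilon_0\ge N^{-3/5}$, so $N^{3/10}/L\le N^2a\varepsilon_0^2\le N^3$ and $\rho\in[N^{-3},\bar r]$. Property (A) follows from Lemma 2(b), because $L\varepsilon^2/\eta^2=L^{-3}/a$.

The choice of $\rho$ gives $Nb\rho^n=N\eta\rho^{n-3/2}=L^{-2}$. Substituting $b=L^{-2}N^{-1}\rho^{-n}$ into Lemma 3, we find
$$a\,\mathbb EX_a\le CL^{-2n}\,\Phi(a)^{1/(2n-3)},\qquad\Phi(a)=N^{5n-3}\,\varepsilon_0^{2n^2}\,a^{(n-1)(6-n)}.\tag{9}$$
The exponent of $a$ changes sign at $n=6$. This is the source of the transition at $d=7$.

If $n\le5$, then $\Phi$ is increasing. Writing $N=\rho_0^{-(n+2)}$ and $\varepsilon_0=\rho_0^3$, we get $\Phi(\rho_0)=1$, since
$$-(5n-3)(n+2)+6n^2+(n-1)(6-n)=0.$$
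Hence $\Phi(a)\le1$.

If $n\ge6$, then $\Phi$ is nonincreasing. We have $\Phi(N^{-1/2})=1$, since
$$5n-3-\tfrac12n(n+3)+\tfrac12(n-1)(n-6)=0.$$
As $a\ge N^{-1/2}/L$, it follows that $\Phi(a)\le L^{(n-1)(n-6)}\le L^{n(2n-3)}$.

In both ranges, (9) gives $a\,\mathbb EX_a\le CL^{-n}\le CL^{-3}$. Summing over the classes proves (B). This completes the proof of Proposition 4 and of Theorem 1(i).

### 5.6 Local corrections from random subset sums

For part (ii) we change coordinates. Write $w_i=w_{i,d}\,(y_i,1)$ with $y_i\in\mathbb R^n$. Put $\beta_i=\alpha_iw_{i,d}$, and call $\xi_i=\operatorname{sign}w_{i,d}$ the *orientation* of neuron $i$. Let
$$\ell_x(y)=\langle(y,1),x\rangle,\qquad\sigma_\pm(t)=\tfrac12(t\pm|t|).$$
Neuron $i$ then computes $\beta_i\,\sigma_{\xi_i}(\ell_x(y_i))$. We call $\beta_i(y_i,1)\in\mathbb R^d$ its *vector*.

The map $(\alpha_i,w_i)\mapsto(-\alpha_i,-w_i)$ preserves the law, fixes $(y_i,\beta_i)$ and flips $\xi_i$. So $\xi_i$ is a uniform sign independent of $(y_i,\beta_i)$. The density of $(y_i,\beta_i)$ is bounded below on $[-1,1]^d$, as one sees by restricting to $1\le|w_{i,d}|\le2$.

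Rejection sampling therefore keeps each neuron independently with a constant probability $p$, and makes the kept neurons uniform on $[-1,1]^d\times\{\pm\}$. Among them, retain a number given by an independent Poisson variable of mean $pN/2$. This is possible except with probability $e^{-cN}$. We may thus assume that the available neurons form two independent Poisson processes on $[-1,1]^d$, one for each orientation, with equal intensity of order $N$.

Set $m=\lceil L^{d+3}\rceil$.

**Lemma 4 (Random subset sums).** *Let $U_1,\dots,U_m$ be independent copies of a vector $U$. Suppose that $U$ is uniform on $[-1,1]^d$, or that $U=\beta(y,1)$ with $(y,\beta)$ uniform on $[-1,1]^d$. With overwhelming probability, every point of the unit ball is within $N^{-2}$ of a subset sum of the $U_j$.*

A *cell* is a cube $Q=y_Q+[-\rho,\rho]^n\subseteq[-1,1]^n$. For $b\le1$, a *pool* of type $(Q,b,\xi)$ consists of $m$ neurons of orientation $\xi$ whose parameters $(y,\beta)$ are independent and uniform on $Q\times[-b,b]$. For $V=(V',V_d)\in\mathbb R^n\times\mathbb R$, define
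$$\Lambda_QV=\Big(\frac{V'-V_d\,y_Q}{\rho},\ V_d\Big).$$
The linear map $b^{-1}\Lambda_Q$ sends the vectors of a pool to the second law in Lemma 4, and its inverse has norm at most $C$. Hence, with overwhelming probability, a pool is *good* in the following sense:
$$\text{every }V\text{ with }\|\Lambda_QV\|_2\le b\text{ is within }CN^{-2}\text{ of a subset sum of its vectors.}\tag{10}$$

An input $x$ in the unit ball *cuts* $Q$ if $\ell_x$ takes both positive and negative values on $Q$. We use two facts.

- If $x$ does not cut $Q$, then $\sigma_\xi\circ\ell_x$ coincides on $Q$ with either $\ell_x$ or $0$. The total output of neurons of one orientation in $Q$ then depends only on the sum of their vectors.
- If $x$ cuts $Q$, then $|\ell_x|\le C\rho$ on $Q$, and $Q$ lies within distance $2\sqrt n\,\rho$ of the hyperplane $\{\ell_x=0\}$.

### 5.7 Construction from nearly antipodal pairs

We show that, with probability $1-o(1)$, all $v$ with $\|v\|_2\le R$ satisfy
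$$\operatorname{err}_N(\langle v,\cdot\rangle)\le Cm^5N^{-3/(n+2)}.\tag{11}$$

Choose $\rho\asymp(m^3/N)^{1/(n+2)}$ with $1/\rho$ an integer, and tile $[-1,1]^n$ by cells. Tile $[-1,1]^n\times[-\rho,\rho]$ by $\rho^{-2n-1}$ cubes of side $2\rho^2$, called *boxes*. Each box projects into one cell. Split the Poisson processes into two independent halves, one for pairs and one for pools.

*Finding the pairs.* A box is *doubled* if it contains a neuron of each orientation from the first half. The expected number of such neurons of each orientation in a box is of order $N\rho^{2n+2}\asymp m^3\rho^n=o(1)$. So boxes are doubled independently, with a common probability of order $m^6\rho^{2n}$. The expected number of doubled boxes is of order $m^6/\rho$. With overwhelming probability, there are at least $K=m\lceil R/\rho\rceil$ of them.

Choose $K$ doubled boxes at random, in random order. Choose a uniform point $(\bar y_j,\bar\beta_j)$ in the $j$-th box, and put $V_j=\bar\beta_j(\bar y_j,1)$. By symmetry, the chosen boxes are a uniform sample without replacement from all boxes. The points are therefore within total variation distance $K^2\rho^{2n+1}=o(1)$ of independent uniform points. Consequently, the following hold with probability $1-o(1)$.

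- **(P1)** Every $v$ with $\|v\|_2\le R$ is within $CN^{-2}$ of a subset sum of the $V_j$.
- **(P2)** At most $C_2m$ of the points $\bar y_j$ lie within distance $2\sqrt n\,\rho$ of any one affine hyperplane, where $C_2$ is a constant.

For (P1), split the vectors $V_j/\rho$ into $\lceil R/\rho\rceil$ blocks of size $m$. Apply Lemma 4 in each block with the target $v/(\rho\lceil R/\rho\rceil)$.

For (P2), a fixed slab of twice the stated width contains at most $CK\rho\le Cm$ points in expectation. By a Chernoff bound, it contains more than $C_2m$ points with probability at most $e^{-m}$. There is a family of $\rho^{-O(1)}$ such wider slabs that contains the intersection of every narrower slab with $[-1,1]^n$, and we take a union bound over it.

*Correcting the pairs.* Put $b=6\sqrt n\,\rho^2$. In the second half, each set $Q\times[-b,b]$ contains on average of order $N\rho^{n+2}\asymp m^3$ neurons of each orientation. With overwhelming probability, every cell therefore has at least $C_2m$ disjoint good pools of each orientation. By (P2), a cell contains at most $C_2m$ of the $\bar y_j$. So we can give each $j$ its own pool of each orientation in the cell $Q$ that contains $\bar y_j$.

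Fix $j$ and $\xi$, and let $i$ be a first-half neuron of orientation $\xi$ in the $j$-th box. Then $|\bar\beta_j-\beta_i|\le2\rho^2$, and
$$\|\bar\beta_j(\bar y_j-y_Q)-\beta_i(y_i-y_Q)\|_2\le|\bar\beta_j|\,\|\bar y_j-y_i\|_2+|\bar\beta_j-\beta_i|\,\|y_i-y_Q\|_2\le4\sqrt n\,\rho^3.$$
Thus $\|\Lambda_Q(V_j-\beta_i(y_i,1))\|_2\le b$. By (10), neuron $i$ and a subset of the pool form a set $S_{j,\xi}$ whose vectors sum to $V_j$ up to $CN^{-2}$. Consider the error
$$e_{j,\xi}(x)=g_{S_{j,\xi}}(x)-\bar\beta_j\,\sigma_\xi(\ell_x(\bar y_j)).$$
If $x$ does not cut $Q$, then $|e_{j,\xi}(x)|\le CN^{-2}$. If $x$ cuts $Q$, then
$$|e_{j,\xi}(x)|\le C\rho\,|\beta_i-\bar\beta_j|+|\bar\beta_j|\,\|y_i-\bar y_j\|_2+Cmb\rho\le Cm\rho^3.$$

*Assembling the subnetwork.* Given $v$, take the set $J$ of indices supplied by (P1). Let $S$ be the union of the disjoint sets $S_{j,\pm}$ for $j\in J$. Since $\sigma_+(t)+\sigma_-(t)=t$,
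$$g_S(x)=\sum_{j\in J}\langle V_j,x\rangle+\sum_{j\in J}\big(e_{j,+}(x)+e_{j,-}(x)\big).$$
By (P2), each $x$ cuts the cells of at most $C_2m$ indices $j$. Therefore
$$\|g_S-\langle v,\cdot\rangle\|\le Cm^2\rho^3+CKN^{-2}\le Cm^5N^{-3/(n+2)},$$
which is (11).

### 5.8 Construction from small neurons

We show that, with overwhelming probability, all $v$ with $\|v\|_2\le R$ satisfy
$$\operatorname{err}_N(\langle v,\cdot\rangle)\le Cm^4N^{-(n+3)/(4n)}.\tag{12}$$
Our estimates are uniform in $v$, so by a union bound over an $N^{-2}$-net it suffices to treat one $v$. By rotation invariance, we may take $v=(0,\dots,0,t)$ with $0\le t\le R$.

Choose $\rho\asymp(m^2/N)^{1/(2n)}$ with $1/\rho$ an integer. Tile $[-1,1]^n$ by $\rho^{-n}\le\sqrt N$ cells, and put $b=R\rho^n$. Each set $Q\times[-b,b]$ contains on average of order $N\rho^{2n}\asymp m^2$ neurons of each orientation. With overwhelming probability, all these counts are at least $m$. Conditioning on the counts, we obtain independent pools, one for each cell and orientation.

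Let $V_Q=t\rho^n(y_Q,1)$. Then $\|\Lambda_QV_Q\|_2\le b$. Also $\sum_QV_Q=v$, because the centers $y_Q$ sum to zero. From the pool of type $(Q,b,\xi)$, keep the subset $S_{Q,\xi}$ whose vector sum is closest to $V_Q$. The union $S$ of these subsets satisfies
$$g_S(x)=\frac12\sum_{i\in S}\beta_i\,\ell_x(y_i)+\frac12\sum_QD_Q(x),$$
where
$$D_Q(x)=\sum_{i\in S_{Q,+}}\beta_i|\ell_x(y_i)|-\sum_{i\in S_{Q,-}}\beta_i|\ell_x(y_i)|.$$
With overwhelming probability, all pools are good. The first term is then $\langle v,x\rangle+O(N^{-3/2})$, and the cells not cut by $x$ contribute $O(N^{-3/2})$ to the second.

It remains to bound the contribution of the cut cells. Here we do not condition on the pools being good. For fixed $x$, the variables $D_Q(x)$ are independent. Each has mean zero, being the difference of two identically distributed variables. By comparing volumes, $x$ cuts at most $C\rho^{1-n}$ cells, and each of them has $|D_Q(x)|\le Cmb\rho\le Cm\rho^{n+1}$. Hoeffding's inequality gives
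$$\Big|\sum_{Q\text{ cut by }x}D_Q(x)\Big|\le CLm\,\rho^{(n+3)/2}\le Cm^4N^{-(n+3)/(4n)}$$
with probability at least $1-2e^{-L^2}$. Finally, $g_S$ is $Cm$-Lipschitz, so a union bound over an $N^{-2}$-net of inputs proves (12).

Since $1/\kappa=\max\{3/(n+2),\,(n+3)/(4n)\}$, the bounds (11) and (12) prove part (ii). This completes the proof of Theorem 1. $\square$

## 6 Conclusion and Future Work

Cancelling unwanted breakpoints imposes a polynomial cost on neuron pruning of two-layer ReLU networks, whatever the nonzero target. We have determined the exponent of this cost in every fixed dimension. It is $\kappa(d)<4$ for Gaussian output weights and $d/2$ for Rademacher output weights, and linear functions attain it in both cases.

Three questions remain open. Our upper and lower bounds differ by logarithmic factors, and the correct power of the logarithm is of particular interest at $d=7$, where the bound (9) does not depend on the amplitude. We have not tracked the dependence of the constants on $d$. Finally, for $d<7$ our lower bound uses the uniform norm through Lemma 1(a), and we do not know the exponent for mean-square error in these dimensions.

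## Appendix A: Omitted Proofs

### Proof of Lemma 1

*Passing to a chart.* After a permutation of coordinates, any line is spanned by a vector $(y_0,1)$ with $y_0\in[-1,1]^n$. We may assume that all bump centers have this form, by splitting the family in (b) into $d$ subfamilies. By continuity in the weights, we may also assume that every $w_{i,d}\ne0$.

Write $w_i=w_{i,d}(y_i,1)$ and $\tilde a_i=\alpha_i|w_{i,d}|$. For an $r$-bump $\phi$ at the line through $(y_0,1)$, put
$$\tilde\phi(y)=\sqrt{1+\|y\|_2^2}\;\phi\big(\mathbb R\,(y,1)\big).$$
Then $\mu_S(\phi)=\sum_{i\in S}\tilde a_i\tilde\phi(y_i)$. If $\bar r$ is small enough, $\tilde\phi$ is supported in a ball of radius $Cr$ about $y_0$ that lies inside $[-2,2]^n$. Its derivatives of order $j\le n+3$ are bounded by $Cr^{-j}$.

Since $\sigma(s)+\sigma(-s)=|s|$, we have, for $\omega\in\mathbb S^{n-1}$ and $t\in\mathbb R$,
$$\Big|\sum_{i\in S}\tilde a_i\,|\langle\omega,y_i\rangle-t|\Big|=|g_S(\omega,-t)+g_S(-\omega,t)|\le2\sqrt{1+t^2}\,\|g_S\|.\tag{13}$$

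*Plane waves.* For $\psi\in C_c^\infty(\mathbb R^n)$, define
$$P_\omega(t)=\frac1{2(2\pi)^n}\int_{\mathbb R}|\tau|^{n-1}\hat\psi(\tau\omega)\,e^{\mathrm i\tau t}\,d\tau,\qquad\mathcal K\psi(\omega,t)=\tfrac12P_\omega''(t).$$
Fourier inversion in polar coordinates gives $\psi(y)=\int_{\mathbb S^{n-1}}P_\omega(\langle\omega,y\rangle)\,d\omega$. For $n=1$, the measure $d\omega$ is counting measure.

For every integer $n\ge1$, the function $|\tau|^{n+1}$ has a locally bounded third derivative. Three integrations by parts in $\tau$ therefore give
$$|\mathcal K\psi(\omega,t)|\le C_\psi(1+|t|)^{-3}.\tag{14}$$
The constant $C_\psi$ depends only on $n$, on the radius of a centered ball containing the support, and on the $C^{n+3}$ norm of $\psi$. Indeed, these quantities bound $\hat\psi(\zeta)$ and its derivatives of order at most three by a multiple of $(1+\|\zeta\|_2)^{-n-3}$.

By the Riemann–Lebesgue lemma, $P_\omega$ and $P_\omega'$ vanish at infinity. Then (14) gives $P'_\omega(t)=O(t^{-2})$, and integration by parts yields $P_\omega(s)=\int|s-t|\,\mathcal K\psi(\omega,t)\,dt$. Combining this with (13), we obtain
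$$\Big|\sum_{i\in S}\tilde a_i\psi(y_i)\Big|\le2\|g_S\|\,I(\psi),\qquad I(\psi)=\iint\sqrt{1+t^2}\,|\mathcal K\psi(\omega,t)|\,dt\,d\omega.\tag{15}$$

*Part (a).* Write $\tilde\phi(y)=\psi((y-y_0)/r)$. Then (14) holds with $C_\psi\le C$, and
$$\mathcal K\tilde\phi(\omega,t)=r^{-2}\,\mathcal K\psi\Big(\omega,\frac{t-\langle\omega,y_0\rangle}{r}\Big).$$
Hence $I(\tilde\phi)\le C/r$, and (15) proves (a).

*Part (b).* Put $\lambda_j=\mu_S(\phi_j)$ and $\psi=\sum_j\lambda_j\tilde\phi_j$. By the Cauchy–Schwarz inequality, Plancherel's identity in $t$, and polar coordinates,
$$\begin{aligned}I(\psi)^2&\le C\iint(1+t^2)^2|\mathcal K\psi|^2\,dt\,d\omega\\&\le C\iint\big|(1-\partial_\tau^2)\big(|\tau|^{n+1}\hat\psi(\tau\omega)\big)\big|^2\,d\tau\,d\omega\\&\le C\sum_{|\nu|\le2}\int_{\mathbb R^n}(1+\|\zeta\|_2)^{n+3}\,|\partial^\nu\hat\psi(\zeta)|^2\,d\zeta\\&\le C\sum_{|\nu|\le2}\|y^\nu\psi\|_{H^0}\,\|y^\nu\psi\|_{H^{n+3}},\end{aligned}$$
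where $H^k$ denotes the usual Sobolev space.

The centers are $r$-separated, so each point lies in at most $C$ of the supports. Therefore $\|y^\nu\psi\|_{H^k}\le Cr^{n/2-k}\|\lambda\|_2$ for $k\in\{0,n+3\}$, and $I(\psi)\le Cr^{-3/2}\|\lambda\|_2$. The left side of (15) equals $\|\lambda\|_2^2$. It follows that $r^3\|\lambda\|_2^2\le C\|g_S\|^2$, which proves (b). $\square$

### Proof of Lemma 4

In both cases, $U$ is symmetric and its density is bounded below on some ball. So $U_1+U_2$ has a density bounded below on a cube $[-\delta,\delta]^d$, with $\delta=\delta(d)>0$. Pair up the $U_j$ and apply rejection sampling to the sums. Except with probability $e^{-cm}$, this gives at least $cm$ independent uniform vectors in that cube, formed from disjoint pairs.

Split these vectors into blocks of size $k=\lceil4d\log_2N\rceil$. Fix a block and a point $v$ of the unit ball. Let $Z$ count the subsets of the block that have size at least $k/2$ and whose sum lies in $v+[-N^{-3},N^{-3}]^d$. By the local central limit theorem for densities, the sum of a subset of size between $k/2$ and $k$ has density at least $ck^{-d/2}$ on $[-2,2]^d$. Hence
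$$\mathbb EZ\ge c\,2^kk^{-d/2}N^{-3d}\ge1.$$

Consider two distinct nonempty subsets. One of them has an element outside the other. Choose such an element, choose any element of the other subset, and condition on all remaining vectors. The two sums are then a volume-preserving affine function of the two chosen vectors, so their joint density is at most $C$. Therefore
$$\mathbb EZ^2\le\mathbb EZ+C\,4^kN^{-6d}\le Ck^d(\mathbb EZ)^2,$$
and $\Pr(Z>0)\ge ck^{-d}$.

The blocks are independent, so all of them fail with probability at most $\exp(-cm/k^{d+1})\le e^{-cL^2}$. A union bound over an $N^{-3}$-net of the unit ball completes the proof. $\square$

## Appendix B: Proof of Theorem 2

**Part (i).** Put $\varepsilon=N^{-2/d}/L$. We claim that, with probability at least $1-C/L$, every nonempty $S$ has $\|g_S\|>\varepsilon$. Part (i) then follows as in Section 5.1. Indeed, the difference of two independent copies again has output weights of magnitude at least $a_-$, and a subnetwork close to $f$ is nonempty.

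Condition on the output weights. The directions and amplitudes are then independent, and each $a_i$ has density at most $C$. Also $\mathbb E|a_i|^{-n}\le C$, because $n<d$. Note that $N\varepsilon^n\le1/L$.

A singleton with $\|g_{\{i\}}\|=|a_i|\le\varepsilon$ exists with probability at most $CN\varepsilon^n\le C/L$. Two directions at distance less than $N^{-3}$ exist with probability at most $C/N$. Suppose that neither occurs, and let $S$ satisfy $|S|\ge2$ and $\|g_S\|\le\varepsilon$.

Let $\pi(i)$ be the neuron of $S\setminus\{i\}$ whose direction is nearest to $u_i$. Apply Lemma 1(a) to the standard bump at $u_i$ of radius $\min\{\bar r,\operatorname{dist}(u_i,u_{\pi(i)})\}$. Since $\mathbb P$ has bounded diameter, this gives
$$\operatorname{dist}(u_i,u_{\pi(i)})\le C\varepsilon/|a_i|.\tag{16}$$

Each component of the directed graph $i\to\pi(i)$ has at least two vertices and exactly one cycle. Choose a root on each cycle and delete its outgoing edge. The result is a rooted forest in which every tree has a non-root vertex, and every non-root $i$ satisfies (16) with its parent.

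List the roots as $i_1<\dots<i_k$. Let $s_j$ be the distance from $u_{i_j}$ to the earlier roots, capped at $\bar r$. By Lemma 1(a),
$$s_j\ge N^{-3},\qquad|\mu_S(\phi_{u_{i_j},s_j})|\le C\varepsilon/s_j\qquad(1\le j\le k).\tag{17}$$

Now fix a rooted forest on a subset $S$ of $[N]$, with $k$ roots and $l$ non-roots. We bound the probability that it satisfies (17) and that all its non-roots satisfy (16).

1. Condition on everything except the root amplitudes, which do not appear in (16) for non-roots. The system (17) is triangular in these amplitudes, as in (3). So it holds with probability at most $\prod_jC\varepsilon/s_j$. This bound depends only on the root directions.
2. Integrate out the non-roots, starting from the leaves. By (16), each contributes at most $C\varepsilon^n\,\mathbb E|a_i|^{-n}\le C\varepsilon^n$.
3. Integrate out the root directions from last to first. By (2), the integral of $s_j^{-1}$ over $\{s_j\ge N^{-3}\}$ is at most $CLj$.

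The probability is therefore at most $k!\,(CL\varepsilon)^k(C\varepsilon^n)^l$.

There are $\binom N{j+1}(j+1)^j\le(eN)^{j+1}$ rooted trees with $j$ non-roots. A forest with $k$ trees can be listed in $k!$ orders, which cancels the factor $k!$ above. Summing over all forests gives at most
$$\sum_{k\ge1}\Big(CLN\varepsilon\sum_{j\ge1}(CN\varepsilon^n)^j\Big)^k\le\sum_{k\ge1}\big(CLN^2\varepsilon^d\big)^k\le\frac CL.$$
This proves the claim.

**Part (ii).** The vector $v_i=\alpha_iw_i$ is standard Gaussian and independent of the sign $\alpha_i$. Neuron $i$ computes $\sigma_{\alpha_i}(\langle v_i,x\rangle)$. As in Section 5.6, we may assume that the $v_i$ of each sign form independent Poisson processes on $[-1,1]^d$ with intensity of order $N$.

Tile this cube by boxes of side $2\rho$, where $\rho\asymp(m/N)^{2/d}$ and $1/\rho$ is an integer. The expected number of boxes containing both signs is of order $\rho^{-d}(N\rho^d)^2\asymp m^2$. With overwhelming probability, we can therefore choose $K=m\lceil R\rceil$ such boxes at random. Choose a uniform point $V_j$ in each.

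As in Section 5.7, these points are within total variation distance $K^2\rho^d=o(1)$ of independent uniform points. Apply Lemma 4 to $\lceil R\rceil$ blocks. With probability $1-o(1)$, every $v$ with $\|v\|_2\le R$ is within $CN^{-2}$ of a subset sum of the $V_j$.

For each $j$ in that subset, keep one neuron of each sign from the $j$-th box. Together they compute $\langle V_j,x\rangle$ up to $C\rho$. The total error is at most $CK\rho+CN^{-2}\le Cm^2N^{-2/d}$. $\square$

## Appendix C: A Single ReLU Neuron as Target

*Proof of Proposition 3.* Let $u^\star$ be the line through $w^\star$, and let $r=\min\{\bar r,\min_i\operatorname{dist}(u_i,u^\star)\}$, which is almost surely positive. Suppose that $\|g_S-f\|\le\varepsilon$. Apply Lemma 1(a) to the network $g_S-f$ and the bump $\phi_{u^\star,r}$. This gives $r\|w^\star\|_2\le C_1\varepsilon$. Since $\mathbb P$ has bounded diameter, some $u_i$ lies within $C\varepsilon$ of $u^\star$. This event has probability at most $CN\varepsilon^n$.

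For the upper bound, rotate so that $w^\star=(0,\dots,0,t)$ with $1\le t\le R$. Then $f(x)=t\,\sigma_+(\ell_x(0))$. Let $Q=[-\rho,\rho]^n$ with $\rho=(m^2/N)^{1/n}$. With overwhelming probability, there are $\lceil R\rceil$ disjoint good pools of type $(Q,1,+)$.

By (10), each pool has a subset whose vectors sum to $w^\star/\lceil R\rceil$ up to $CN^{-2}$. Let $S$ be the union of these subsets. If $x$ does not cut $Q$, then $|g_S(x)-f(x)|\le CN^{-2}$. If $x$ cuts $Q$, then both $|g_S(x)|$ and $|f(x)|$ are at most $Cm\rho$. Hence $\operatorname{err}_N(f)\le Cm^3N^{-1/n}$. $\square$
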